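# From mixed to pure equilibria: the sharp exponent for large games with Wasserstein-Lipschitz costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A game with $N$ players whose costs are Lipschitz for the Wasserstein distance need not have a pure Nash equilibrium. We determine, up to a factor $N^{o(1)}$, how small a regret pure strategies can always guarantee. For a strategy space of dimension $d$ it is $N^{-1/2-1/d}$ if $d\ge2$ and $N^{-1}$ if $d\le 2$. This is polynomially smaller than what sampling a mixed equilibrium guarantees. The proof rests on a correlated rounding of mixed strategies, continuous in those strategies, under which every Wasserstein-Lipschitz statistic concentrates at this rate.

**Keywords:** pure approximate equilibria, anonymous games, Cournot-Nash equilibria, Wasserstein distance, dependent rounding.

## 1. Introduction

Nash's theorem [18] provides equilibria in mixed strategies, whereas with a continuum of players randomisation becomes unnecessary, by the work of Schmeidler [21] and Mas-Colell [16]. In between, large finite games have pure $\varepsilon$-equilibria, as shown under various assumptions by Rashid [20], Kalai [13], and Carmona and Podczeck [7]. It is natural to ask how small $\varepsilon$ can be for a given number of players.

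Blanchet and Carlier [5] study heterogeneous players who share a compact metric strategy space $X$. Costs depend on the distribution of the opponents' strategies, and this dependence is measured by the Monge-Kantorovich distance (see [22])
$$\mathcal W_1(\nu,\nu')=\sup\Big\{\int_X\varphi\,d(\nu-\nu') : \varphi \text{ is 1-Lipschitz}\Big\}.$$
They prove that pure Nash equilibria converge to Cournot-Nash equilibria. Since pure equilibria may not exist, they then pass to the mixed extension, for Lipschitz costs. We determine by how much pure equilibria can fail to exist in this class.

Three classical methods apply to $X=[0,1]^d$.

- One may sample a mixed equilibrium. The theorem of Azrieli and Shmaya [3, Theorem 2.5], applied on a fine grid, gives $\varepsilon=O(\sqrt{\log N/N})$.
- One may use the bounds for anonymous games with finitely many strategies, [10] and [3, Theorem 6.1]. After optimising the grid, the latter gives $O(N^{-1/(d+1)})$.
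- One may let the players follow an equilibrium of the continuum game, as in mean field game theory (see [11] for recent results). This can cost $N^{-1/d}$, see Section 5.2.

To our knowledge, no general bound beyond the exponent $1/2$ was available for $d\geq 2$.

This article has two aims:

- to prove that the optimal exponent is $\min(1,\frac12+\frac1d)$, and more generally to express the optimal regret through the packing radii of $X$ (Theorem 2.1);
- to construct the rounding of mixed strategies on which this depends (Theorem 3.1).

The exponent $\frac12+\frac1d$ is that of randomised quadrature for Lipschitz functions [4], where it comes from stratified sampling. A game adds three difficulties. Each player must stay among her own best replies, the costs are nonlinear, and the sampling must be continuous so that a fixed point exists. The results on dependent rounding and negative dependence that we know, such as [8, 19], do not give concentration at this scale under these constraints. Our upper and lower bounds differ by a factor $N^{o(1)}$, which we have not removed.

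Section 2 states the main result. Section 3 derives the upper bound from the rounding theorem, which is proved in Section 4. Section 5 gives the lower bound and a comparison with Cournot-Nash equilibria.

## 2. Approximate Nash equilibria

Let $(X,d_X)$ be a compact metric space of diameter $1$. A *Lipschitz game* with $N$ players is given by costs
$$J_i(x_i,x_{-i})=F_i\Big(x_i,\frac1{N-1}\sum_{j\ne i}\delta_{x_j}\Big),\qquad |F_i(a,\nu)-F_i(b,\nu')|\le d_X(a,b)+\mathcal W_1(\nu,\nu').\tag{2.1}$$
After normalisation and McShane extension, the games of [5, Theorem 4.2] have this form.

**Definition 2.1 (Optimal pure regret).** The *regret* of a profile $x\in X^N$ is
$$\max_i\,\big[J_i(x_i,x_{-i})-\min_{a\in X}J_i(a,x_{-i})\big].$$
We denote by $\varepsilon_N(X)$ the supremum, over all Lipschitz games with $N$ players, of the least regret of a profile.

Let $r_n(X)$ be the largest $r\ge0$ such that $X$ contains $n+1$ points at mutual distances at least $r$ (zero if $|X|\le n$). Then $X$ can be partitioned into at most $n$ cells of diameter at most $2r_n(X)$. Set
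$$\sigma_N(X):=\max_{1\le n\le N}\sqrt n\,r_n(X).$$

**Theorem 2.1 (Sharp exponent for pure equilibria).** *Assume that $X$ is infinite and has finite upper box dimension. There is $c=c(X)>0$ such that, for every $\delta>0$ and all large $N$,*
$$c\,\frac{\sigma_N(X)}{N}\le\varepsilon_N(X)\le N^{\delta}\,\frac{\sigma_N(X)}{N}.$$
*In particular, if $X$ has box dimension $d>0$, for instance if $X=[0,1]^d$, then*
$$\varepsilon_N(X)=N^{-\min(1,\;\frac12+\frac1d)+o(1)}.$$
*The lower bound already holds for identical players with a cost of the form $V(a)+\int\phi(a,b)\,\nu(db)$.*

The second formula follows from the first because $r_n=n^{-1/d+o(1)}$. The upper bound allows arbitrary heterogeneity and the lower bound uses none, so the type space of [5] has no effect on the exponent. General moduli of continuity, as in [5, Theorem 4.1], are also covered.

**Corollary 2.1 (General moduli).** *Let $X$ be as above, and replace the right-hand side of the inequality in (2.1) by $\omega(d_X(a,b))+\omega(\mathcal W_1(\nu,\nu'))$, where $\omega$ is a concave modulus. For large $N$ there is a profile with regret at most $3\omega(N^{\delta-1}\sigma_N(X))$.*

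*Proof.* Let $t=N^{\delta-1}\sigma_N(X)$ and $L=\omega(t)/t$, so that $\omega(u)\le\omega(t)+Lu$. The inf-convolution of $F_i$ with $L(d_X+\mathcal W_1)$ is $L$-Lipschitz and lies between $F_i-2\omega(t)$ and $F_i$. Apply Theorem 2.1 to these costs. ∎

## 3. From mixed to pure strategies

Write $\nu^x=\frac1N\sum_j\delta_{x_j}$. On a finite space, a mixed profile $\pi=(\pi_1,\dots,\pi_N)$ is *fully mixed* if all $\pi_j(a)$ are positive.

**Theorem 3.1 (Continuous rounding).** *Let $B,\delta>0$ and $N\ge N_0(B,\delta)$. Let $X$ be a metric space of diameter at most $1$ with at most $N^B$ points, and let $\sigma=\max(1,\sigma_N(X))$. There is a continuous map $\pi\mapsto Q_\pi$ from fully mixed profiles to $\mathcal P(X^N)$ such that:*

1. *$Q_\pi(x_j=a)\le2\pi_j(a)$ for all $j$ and $a$;*
2. *for every function $f$ on $\mathcal P(X)$ that is 1-Lipschitz for $\mathcal W_1$,*
$$Q_\pi\Big(\big|f(\nu^x)-\mathbb E_{Q_\pi}f(\nu^x)\big|>N^{\delta-1}\sigma\Big)\le N^{-B-2}.$$

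The upper bound follows by using $Q_\pi$ instead of the product measure in the mixed extension of the game.

*Proof of the upper bound in Theorem 2.1.* Let $X'$ be a $1/N$-net of $X$ with $|X'|\le N^B$, where $B$ depends only on $X$. Apply Theorem 3.1 to $X'$, noting that $\max(1,\sigma_N(X'))\le\sigma_N(X)$. The functions
$$C_i(a,\pi):=\mathbb E_{Q_\pi}F_i(a,\nu^x),\qquad a\in X',$$
are continuous on the compact convex set of profiles with all entries at least $\zeta:=1/(8N|X'|)$. By Kakutani's theorem, this set contains a $\pi$ such that $\pi_i(a)=\zeta$ whenever $a$ does not minimise $C_i(\cdot,\pi)$.

Draw $x$ from $Q_\pi$. By property 1, with probability at least $3/4$ every $x_i$ minimises $C_i(\cdot,\pi)$. By property 2, with probability at least $1-1/N$ every $F_i(a,\nu^x)$ with $a\in X'$ is within $N^{\delta-1}\sigma_N(X)$ of $C_i(a,\pi)$. Removing one player moves $\nu^x$ by at most $1/N$ in $\mathcal W_1$. Hence some profile has regret at most $2N^{\delta-1}\sigma_N(X)+3/N$. This suffices, since $\delta$ is arbitrary and $\sigma_N(X)\ge1$. ∎

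## 4. Rounding via short transport chains

We first draw all strategies independently. A small fraction of the players then draw again, with a bias that cancels the sampling error on average. A smaller fraction cancel the new error, and so on. Feeding rounding errors into later choices is a known principle [2, 14]. Here each error is routed along short chains of players, which is what lets us control nonlinear statistics.

### 4.1 Notation

Let $X$ be as in Theorem 3.1. Fix an integer $K>3/\delta$ and set
$$\ell=\lceil2\log_2N\rceil+2,\qquad\theta=N^{-1/K},\qquad\tau_k=\theta^{k+1},\qquad\eta_k=\theta^4\tau_k\qquad(1\le k\le K+1).$$
Constants depend only on $B$, $K$ and a parameter $t$ introduced in Section 4.4, and $N$ is large in terms of these. We write $A\lesssim A'$, or $A=\tilde O(A')$, if $|A|\le C\ell^CA'$. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. An event is *overwhelming* if its complement has negligible probability.

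We use two classical inequalities.

- *Bernstein-Freedman* [12]. A martingale with increments bounded by $b$ and predictable variance at most $V$ deviates by $u$ with probability at most $2\exp(-u^2/(2V+2bu))$. Its deviation is thus $\tilde O(\sqrt V+b)$ with overwhelming probability.
- *Markov.* A polynomial $U$ of degree $n$ on $[-R,R]$ satisfies $\sup|U'|\le n^2R^{-1}\sup|U|$.

Let $\|\cdot\|_*$ be the Kantorovich-Rubinstein norm on signed measures of mass zero. We replace $f$ by $\nu\mapsto Nf(\nu/N)$, extended by McShane's formula to a 1-Lipschitz function on signed measures of mass $N$.

A *site* is a pair $s=(j,a)$ of a player and a strategy, and $\pi(s):=\pi_j(a)$. For a vector $v$ indexed by sites, set
$$\partial v=\sum_{j,a}v(j,a)\delta_a,\qquad|v|_1=\sum_s|v(s)|,\qquad|v|_\pi=\max_s\frac{|v(s)|}{\pi(s)}.$$
A profile $x$ is encoded by the vector $[x]=\sum_j\mathbf 1_{(j,x_j)}$.

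A *move* $g=(j,a,b)$ has tail $(j,a)$, head $(j,b)$, reverse $\bar g=(j,b,a)$ and weight $w(g)=\pi_j(a)\pi_j(b)$. As a vector, $g=\mathbf 1_{(j,b)}-\mathbf 1_{(j,a)}$. A *chain* is a set of at most $\ell$ moves made by distinct players. As a vector, a chain or a list of moves is the sum of its members. For a function $c\ge0$ on sites, $c(g)$ is the **sum** of its values at the tail and head of $g$, and $c(\Gamma)=\sum_{g\in\Gamma}c(g)$ for a list $\Gamma$.

### 4.2 Chains

The next lemma says that a typical move can be imitated by other players, in many ways and without overloading any of them. Its proof adapts the girth and sampling arguments for graph spanners [1, 6]. Short cycles are also used for rounding in [9].

**Lemma 4.1 (Routing).** *Let $0<\eta\le1$. To every move $e$ one can attach a random chain $\gamma_e$, whose law is continuous in $\pi$, such that $\|\partial e-\partial\gamma_e\|_*\le1$ and:*

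- *(a) $\mathbb P(S\subset\gamma_e)\le\prod_{g\in S}\eta\,w(g)$ for every set $S$ of moves;*
- *(b) $\sum_ew(e)\,\mathbb E\|\partial e-\partial\gamma_e\|_*^2\lesssim\sigma^2/\eta$;*
- *(c) $\sum_ew(e)\,\mathbb P(g\in\gamma_e)\le3\ell\,w(g)$ for every move $g$.*

*Proof.* Fix a total order $\prec$ on moves. Form a random set $\mathcal H$ as follows: independently, each player contributes her move $g$ with probability $\eta w(g)/2$, and nothing with probability $1-\eta/2$. Consider the chains that avoid the player of $e$ and consist of moves $g\in\mathcal H$ with $g\prec e$, or their reverses. Among them, let $\gamma_e$ minimise the *gap* $\|\partial e-\partial\gamma\|_*$, with a fixed rule for ties. The empty chain is allowed, so the gap is at most $1$. Property (a) is immediate, and the law of $\gamma_e$ is polynomial in $\pi$.

For (b), partition $X$ into at most $n\le N$ cells of diameter at most $2r_n$. The moves $e\in\mathcal H$ with gap larger than $2\ell r_n$ form a multigraph on the cells. It has no cycle of length at most $\ell$, loops and double edges included. Indeed, the $\prec$-last move of such a cycle is imitated by the others, suitably oriented, up to at most $\ell$ jumps inside cells.

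A simple graph with at most $n$ vertices and at least $2n$ edges has a subgraph of minimum degree at least $3$, hence a cycle of length at most $2\log_2n+2$. So there are fewer than $2n$ such moves. Ranking the gaps gives
$$\sum_{e\in\mathcal H}\|\partial e-\partial\gamma_e\|_*^2\le1+2\sum_{n\le N}(2\ell r_n)^2\lesssim\sigma^2.$$
Since $\gamma_e$ is independent of the event $\{e\in\mathcal H\}$, taking expectations gives (b).

For (c), take any prices $z(g)\ge0$ and order the moves by increasing $z(g)+z(\bar g)$. Then
$$\sum_ew(e)\,\mathbb E\sum_{g\in\gamma_e}z(g)\le\ell\sum_ew(e)\big(z(e)+z(\bar e)\big)=2\ell\sum_gw(g)z(g).$$
By the minimax theorem, some random order satisfies (c) with $2\ell$ in place of $3\ell$. As $w>0$, the same random order satisfies (c) in a neighbourhood of $\pi$. All three properties are preserved under mixtures, so a partition of unity on the fully mixed profiles completes the proof. ∎

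Apply the lemma with $\eta=\eta_k$. For a site $s=(j,b)$, draw $a\sim\pi_j$ and then the chain $\gamma=\gamma_e$ of the move $e=(j,a,b)$. Define a linear map $T_k$, a function $\rho_k$ and a kernel $P_k$ by
$$T_k\mathbf 1_s=\mathbb E\gamma,\qquad\rho_k(s)=\mathbb E\|\partial e-\partial\gamma\|_*,$$
$$P_k(s,s')=\mathbb P(s'\text{ is a tail in }\gamma)+\mathbb P(s'\text{ is a head in }\gamma).$$
The lemma gives
$$|T_k\mathbf 1_s(s')|\le P_k(s,s')\le2\eta_k\pi(s'),\quad\sum_{s'}P_k(s,s')\le2\ell,\quad\sum_s\pi(s)P_k(s,s')\le6\ell\,\pi(s').\tag{4.1}$$
Consequently
$$|T_kv|_\pi\le2\eta_k|v|_1,\qquad|T_kv|_1\le2\ell|v|_1,\qquad|T_kv|_\pi\le6\ell|v|_\pi.\tag{4.2}$$
Since $T_kv$ is a combination of moves, its entries sum to zero for each player.

### 4.3 The rounding procedure

A *state* is a pair $(x,y)$ of a profile and an *error vector* indexed by sites. Draw $x^0\sim\otimes_j\pi_j$ and set $y^0=[x^0]-\pi$. For $k=1,\dots,K$, proceed as follows.

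1. Let $h^k=-T_ky^{k-1}$. If $|h^k|_\pi>\tau_k/2$, rescale it so that $|h^k|_\pi=\tau_k/2$.
2. Set $p^k=\tau_k\pi+h^k$. Independently, each player $j$ draws an *outcome* $\xi_j^k\in X\cup\{*\}$, equal to $*$ with probability $1-\tau_k$ and to $b$ with probability $p^k(j,b)$.
3. Player $j$ keeps her strategy if $\xi_j^k=*$ and switches to $\xi_j^k$ otherwise. This defines $x^k$.
4. Set $y^k=[x^k]-[x^{k-1}]-h^k$.

Let $Q_\pi$ be the law of $x^K$. The probability of each sequence of draws is continuous in $\pi$, and hence so is $Q_\pi$. Moreover
$$Q_\pi(x_j=a)\le\Big(1+\frac32\sum_k\tau_k\Big)\pi_j(a)\le2\pi_j(a).$$
It remains to prove property 2. From now on $\pi$ and $f$ are fixed, and all estimates are uniform in them.

### 4.4 Weights and good states

For a function $c$ on sites, write
$$P_kc(s)=\sum_{s'}P_k(s,s')c(s'),\qquad\bar c(j,a)=\sum_b\pi_j(b)c(j,b),\qquad\|c\|_2^2=\sum_s\pi(s)c(s)^2.$$
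The following weights will bound the influence of a move. Starting from $c_K=1$, define downwards
$$q_k=\sum_{k<l\le K}\tau_lc_l,\qquad\beta_k=\rho_k+q_k+P_kq_k,$$
$$c_{k-1}=\rho_k+P_k(\beta_k+\bar\beta_k)+\theta\,(P_kc_k^2)^{1/2}+\frac1N.\tag{4.3}$$
All of them are $\tilde O(1)$ in sup norm. With $M=\sigma\theta^{-2}$, we claim that
$$\|c_k\|_2\lesssim M/\sqrt{\tau_{k+1}},\qquad\|q_k\|_2\lesssim M\qquad(0\le k\le K).\tag{4.4}$$

Indeed, $\|c_K\|_2=\sqrt N\le\tau_{K+1}^{-1/2}$. The bounds on $c_l$ for $l>k$ give $\|q_k\|_2\lesssim M\sum_l\sqrt{\tau_l/\theta}\lesssim M$. Lemma 4.1(b) gives $\|\rho_k\|_2\lesssim M/\sqrt{\tau_k}$. By (4.1),
$$P_kc\le(2\ell P_kc^2)^{1/2}\quad\text{and}\quad\|(P_kc^2)^{1/2}\|_2\le\sqrt{6\ell}\,\|c\|_2.$$
Hence $\|c_{k-1}\|_2\lesssim M/\sqrt{\tau_k}+\theta M/\sqrt{\tau_{k+1}}\lesssim M/\sqrt{\tau_k}$, which proves (4.4).

Let $\Phi$ be the family of all the functions $P_k(\cdot,s)$, $(c_k+q_k)^2$ and
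$$\varphi_{k,s}(j,b):=\sum_aP_k(s,(j,a))\min\big(c_k(j,a),\beta_k(j,b)\big).$$
It has polynomially many members. By (4.1) and the Cauchy-Schwarz inequality,
$$\langle\pi,\varphi_{k,s}\rangle\le P_k\bar\beta_k(s),\qquad\|\varphi_{k,s}\|_\infty\le\big(2\eta_kP_kc_k^2(s)\big)^{1/2}.\tag{4.5}$$

**Definition 4.1 (Good states).** A state $(x,y)$ is *$t$-good at stage $k$* if:

- (G1) $\langle[x],\varphi\rangle\le t\,(\langle\pi,\varphi\rangle+\ell^2\|\varphi\|_\infty)$ for all $\varphi\in\Phi$;
- (G2) $|T_l([x]-\pi)|_\pi\le t\,\theta^{3/2}$ for all $l$;
- (G3) $|T_{k+1}y|_\pi\le t\,\theta^{1/2}\tau_{k+1}$.

We say *good* for $t$-good with some constant $t$. Each statement below holds for every fixed $t$, and $t$ is enlarged only finitely many times. No rescaling occurs in the step that follows a good state. By (4.2), a state remains good if we change $O(\ell)$ coordinates of $x$, or add to $y$ a vector $v$ with $|v|_1=O(1/\theta)$.

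**Lemma 4.2 (Persistence).** *With overwhelming probability $(x^0,y^0)$ is good. From any good state at stage $k-1$, the next state is good with overwhelming probability.*

*Proof.* In both cases (G1) follows from Chernoff's bound applied to the newly drawn strategies. By (4.1) and Bernstein's inequality, $|T_ly^0|_\pi\lesssim\sqrt{\eta_l}\le\theta^3$ with overwhelming probability. This gives (G2) and (G3) at stage $0$.

Now let $(x,y)$ be good at stage $k-1$, with successor $(x',y')$. The vector $m=[x']-[x]$ has mean $\tau_k(\pi-[x])+h^k$. Put $\tilde m=m-\mathbb Em$. Then $T_l\tilde m(s)/\pi(s)$ is a sum of independent centred terms of size $O(\eta_l)$. By (4.1) and (G1), its variance is at most
$$C\tau_k\eta_l\,\langle\pi+[x],P_l(\cdot,s)\rangle/\pi(s)\lesssim\tau_k\eta_l.$$
So $|T_l\tilde m|_\pi\lesssim\sqrt{\tau_k\eta_l}+\eta_l$ with overwhelming probability. This is $\tilde O(\theta^3)$ for every $l$, and $\tilde O(\theta^{3/2}\tau_{k+1})$ for $l=k+1$. Also $|T_lh^k|_\pi\le3\ell\theta^2$. Properties (G2) and (G3) now follow from
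$$[x']-\pi=(1-\tau_k)([x]-\pi)+h^k+\tilde m,\qquad y'=\tilde m+\tau_k(\pi-[x]).\qquad∎$$

### 4.5 The influence of a move

For a signed measure $\nu$ of mass $N$, define
$$u_k(\nu,x,y)=\mathbb E\,f\big(\nu+\partial[x^K]-\partial[x]\big),$$
where the procedure is started from $(x,y)$ at stage $k$. The three arguments are treated as independent variables. The function $u_k$ is 1-Lipschitz in $\nu$, and $|u_k(\nu,x,y)-f(\nu)|\le N$. Events of negligible probability therefore contribute negligibly to the differences considered below.

**Lemma 4.3 (Smoothness in the error vector).** *Let $(x,y)$ be good at stage $k$. For every $\nu$, the function $v\mapsto u_k(\nu,x,y+v)$ agrees on the ball $|v|_1\le1/\theta$, up to a negligible error, with a polynomial of degree at most $\ell^2$.*

*Proof.* Fix the outcomes of the steps $l>k$. As long as no rescaling occurs, replacing $y$ by $y+v$ adds $v_l:=-T_l\cdots T_{k+1}v$ to $-T_ly^{l-1}$. By (4.2),
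$$|v_l|_1\lesssim1/\theta,\qquad|v_l|_\pi\lesssim\theta^3\tau_l.$$
By induction on $l$, if either sequence of states is good then so is the other, and no rescaling occurs. In that case the likelihood ratio of the outcomes is
$$L(v)=\prod_{l,j}\big(1+\alpha_{l,j}(v)\big),\qquad\alpha_{l,j}(v)=\frac{v_l(j,\xi_j^l)}{p^l(j,\xi_j^l)}.$$
Here $p^l$ refers to the start $y$, and $\alpha_{l,j}=0$ if $\xi^l_j=*$. Each $\alpha_{l,j}$ is linear in $v$ and is $\tilde O(\theta^3)$.

Let $\Omega$ be the set of outcomes for which the states issued from $(x,y)$ are good, with a large enough constant, and
$$\Big|\sum\alpha_{l,j}(v)\Big|\le1,\qquad\sum\alpha_{l,j}(v)^2\le1$$
for all $v$ in the ball. By convexity it suffices to impose these inequalities at the points $\pm\theta^{-1}\mathbf 1_s$.

Start the procedure from $y+v'$, for any $v'$ in the ball. Given a good past, $\sum_j\alpha_{l,j}(v)$ has mean $\sum_sv_l(s)v'_l(s)/p^l(s)=\tilde O(\theta^2)$, and $\sum_j\alpha_{l,j}(v)^2$ has mean $\tilde O(\theta^2)$. By Lemma 4.2 and Bernstein's inequality, $\Omega$ is overwhelming, uniformly in $v'$. Thus, up to a negligible error,
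$$u_k(\nu,x,y+v)=f(\nu)+\mathbb E\big[\big(f(\nu+\partial[x^K]-\partial[x])-f(\nu)\big)L(v)\mathbf 1_\Omega\big],$$
where the expectation is taken from $(x,y)$.

Since $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$, on $\Omega$ we have $|L(\lambda v)|\le e^4$ for complex $|\lambda|\le2$. By Cauchy's estimate, the homogeneous part of $L$ of degree $n$ is at most $e^42^{-n}$ on the ball. Truncate $L$ at degree $\ell^2$. ∎

The key estimate says that a move has little influence once it has been recorded in the error vector.

**Lemma 4.4 (Influence).** *Let $(x,y)$ be good at stage $k$. For every $\nu$ and every move $e$,*
$$|u_k(\nu+\partial e,x,y+e)-u_k(\nu,x,y)|\lesssim c_k(e),\tag{4.6}$$
$$|u_k(\nu,x',y)-u_k(\nu,x,y)|\lesssim q_k(e)\qquad\text{if }[x']=[x]+e.\tag{4.7}$$

*Proof.* Both bounds hold for $k=K$, since $u_K=f(\nu)$. Assume them at stage $k\geq 1$, and let $(x,y)$ be good at stage $k-1$. Negligible errors will be absorbed using $c_l\ge1/N$ and $q_{k-1}\ge N^{-2}$.

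For (4.7), use the same outcomes from $x$ and from $x'$. With probability $\tau_k$ the player of $e$ draws again. The next profiles then coincide, and the pairs $(\nu,y)$ differ by $(\partial e,e)$. Otherwise only the profiles differ, by $e$. The difference is therefore $\tilde O(\tau_kc_k(e)+q_k(e))=\tilde O(q_{k-1}(e))$.

We turn to (4.6). Let $h=-T_ky$. For $\lambda\in[0,1]$, let $\mathbb E_\lambda$ denote expectation over the outcomes $\xi$ of step $k$, drawn with the probabilities
$$p_\lambda=\tau_k\pi+h-\lambda T_ke\ \ge\ \tau_k\pi/2.$$
Let $x(\xi)$ be the new profile and $m=[x(\xi)]-[x]$. For a measure $\mu$ of mass zero and a vector $v$, set
$$W(\xi;\mu,v)=u_k\big(\nu+\partial m+\mu,\;x(\xi),\;m-h+v\big).$$
We must bound
$$\mathbb E_1W(\xi;\partial e,T_ke)-\mathbb E_0W(\xi;0,0).\tag{4.8}$$

Call $\xi$ good if $(x(\xi),m-h)$ is good. By Lemma 4.2 applied to $(x,y+\lambda e)$, this event is overwhelming for every $\lambda$. Suppose that $\xi'$ differs from a good $\xi$ in at most $\ell$ coordinates, and that $[x(\xi')]-[x(\xi)]$ is the chain $\gamma$. Then $\xi'$ is good, and for $|v|_1=O(\ell)$ the induction hypothesis (4.7) gives
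$$W(\xi';\mu,v)=W(\xi;\mu+\partial\gamma,v+\gamma)+\tilde O(q_k(\gamma)).\tag{4.9}$$

Write $e=(i,b',b)$ and draw $a\sim\pi_i$. Let $\Gamma$ be the list formed by the moves of $\gamma_{(i,a,b)}$ and the reverses of the moves of $\gamma_{(i,a,b')}$. It has at most $2\ell$ members, and
$$\mathbb E_\Gamma\Gamma=T_ke,\qquad\mathbb E_\Gamma\|\partial e-\partial\Gamma\|_*\le\rho_k(e),\qquad\mathbb E_\Gamma c(\Gamma)=(P_kc)(e)\ \text{ for all }c\geq 0.$$

*Step 1: replacing $T_ke$ by $\Gamma$.* Fix a good $\xi$, and let $U$ be the polynomial that Lemma 4.3 provides for $v\mapsto W(\xi;\partial e,v)$. Put
$$A(\Gamma)=\|\partial e-\partial\Gamma\|_*+c_k(\Gamma)+1/N.$$
Let $z=\Gamma-\Gamma'$ be the difference of two values of $\Gamma$. Applying (4.6) move by move, and then the Lipschitz bound in $\nu$, we get
$$|U(v+z)-U(v)|\lesssim A(\Gamma)+A(\Gamma')\qquad\text{for }|v|_1\le1/(2\theta).$$

Let $|v|_1\le1/(4\theta)$, and let $S$ be the maximum of $|\partial_zU(v+\lambda z)|$ over $|\lambda|\le1/(32\ell\theta)$. By Markov's inequality, $|\partial_z^2U|\le S/2$ on this segment. The mean value theorem, on a unit interval containing the maximiser, then gives $S\lesssim A(\Gamma)+A(\Gamma')$. A second use of Markov's inequality gives
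$$|\partial_{z'}\partial_zU(v)|\lesssim\theta\,\big(A(\Gamma)+A(\Gamma')\big)\qquad\text{for }|v|_1,\,|z'|_1=O(\ell).$$
Average over $\Gamma'$ and expand $U$ to second order at $\mathbb E_\Gamma\Gamma$. The linear term has mean zero, so $|\mathbb E_\Gamma U(\Gamma)-U(T_ke)|\lesssim\theta\,\mathbb E_\Gamma A(\Gamma)$. Replacing $\partial e$ by $\partial\Gamma$ costs at most $\rho_k(e)$. Therefore
$$\mathbb E_1W(\xi;\partial e,T_ke)=\mathbb E_\Gamma\mathbb E_1W(\xi;\partial\Gamma,\Gamma)+\tilde O(c_{k-1}(e)).\tag{4.10}$$

*Step 2: the mean effect of a move hardly depends on other moves.* For a move $g$, set
$$D_g(\xi;\mu,v)=W(\xi;\mu+\partial g,v+g)-W(\xi;\mu,v),\qquad\psi(g)=\mathbb E_0D_g(\xi;0,0).$$
We claim that for every list $\Delta$ of at most $2\ell$ moves,
$$\mathbb E_\lambda D_g(\xi;\partial\Delta,\Delta)=\psi(g)+\tilde O\big(\theta c_k(g)+\beta_k(\Delta)\big).\tag{4.11}$$

The function $D_g$ is 2-Lipschitz in $\mu$. For good $\xi$, any $\mu$ and $|v|_1\le1/(2\theta)$, it is $\tilde O(c_k(g))$ by (4.6). Lemma 4.3 and Markov's inequality thus give
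$$D_g(\xi;\mu,v)=D_g(\xi;\mu,0)+\tilde O(\theta c_k(g))\qquad\text{for good }\xi\text{ and }|v|_1=O(\ell).\tag{4.12}$$

To handle $\mu$, we show that a planted chain is statistically invisible, by a second moment computation in the spirit of [17]. Fix a move $g'$ and let $\gamma=\gamma_{g'}$. Set
$$L_\gamma^-=\prod_{(j,a,b)\in\gamma}\frac{\mathbf 1\{\xi_j=a\}}{p_\lambda(j,a)},\qquad L_\gamma^+=\prod_{(j,a,b)\in\gamma}\frac{\mathbf 1\{\xi_j=b\}}{p_\lambda(j,b)},\qquad L^\pm=\mathbb E_\gamma L_\gamma^\pm.$$
All these variables have mean $1$ under $\mathbb E_\lambda$. Let $\gamma'$ be an independent copy of $\gamma$. By Lemma 4.1(a), a given set $Z$ of sites consists of tails of $\gamma'$ with probability at most $\prod_{s\in Z}\eta_k\pi(s)$. Hence
$$\mathbb E_\lambda(L^-)^2\le\mathbb E_{\gamma,\gamma'}\prod_{s\text{ common tail}}\frac1{p_\lambda(s)}\le\mathbb E_\gamma\sum_{Z\subset\operatorname{tails}(\gamma)}\ \prod_{s\in Z}\frac{\eta_k\pi(s)}{p_\lambda(s)}\le(1+2\theta^4)^\ell.$$
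The same holds for $L^+$. So both have standard deviation $\tilde O(\theta^2)$.

Let $\xi^\gamma$ be obtained from $\xi$ by setting $\xi_j=b$ for every $(j,a,b)\in\gamma$. By independence of the outcomes,
$$\mathbb E_\lambda\big[L_\gamma^+D_g(\xi;\mu,0)\big]=\mathbb E_\lambda\big[L_\gamma^-D_g(\xi^\gamma;\mu,0)\big].$$
If $\xi$ is good and $L_\gamma^-\ne0$, then (4.9) and (4.12) give
$$D_g(\xi^\gamma;\mu,0)=D_g(\xi;\mu+\partial g',0)+\tilde O\big(\theta c_k(g)+q_k(\gamma)+\|\partial g'-\partial\gamma\|_*\big).$$
Average over $\gamma$. By Cauchy-Schwarz, bad outcomes contribute negligibly, and replacing $L^\pm$ by $1$ costs $\tilde O(\theta^2c_k(g))$. So $\Psi(\mu):=\mathbb E_\lambda D_g(\xi;\mu,0)$ satisfies, for every $\mu$,
$$|\Psi(\mu+\partial g')-\Psi(\mu)|\lesssim\theta c_k(g)+\mathbb E_\gamma\big[q_k(\gamma)+\|\partial g'-\partial\gamma\|_*\big].$$
Any move $g''=(j,b_1,b_2)$ equals $(j,a,b_2)-(j,a,b_1)$. Using the last bound twice and averaging over $a\sim\pi_j$, we obtain
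$$|\Psi(\mu+\partial g'')-\Psi(\mu)|\lesssim\theta c_k(g)+\beta_k(g'').$$
Finally, the $\chi^2$-divergence of the law of $\xi$ under $\mathbb E_\lambda$ from its law under $\mathbb E_0$ is at most $\exp\big(\sum_s(T_ke)(s)^2/p_0(s)\big)-1\lesssim\theta^4$. Hence $\Psi(0)=\psi(g)+\tilde O(\theta c_k(g))$. Together with (4.12), this proves (4.11).

*Step 3: the effect of $\Gamma$.* Add the moves of $\Gamma$ one at a time and apply (4.11). By (4.3),
$$\mathbb E_\Gamma\mathbb E_1W(\xi;\partial\Gamma,\Gamma)-\mathbb E_1W(\xi;0,0)=\mathbb E_\Gamma\sum_{g\in\Gamma}\psi(g)+\tilde O(c_{k-1}(e)).\tag{4.13}$$

*Step 4: the bias has the opposite effect.* Let $\xi^{j\to a}$ denote $\xi$ with its $j$-th coordinate set to $a$. Differentiating the product measure gives
$$\frac d{d\lambda}\mathbb E_\lambda W(\xi;0,0)=-\mathbb E_\Gamma\sum_{g=(j,a,b)\in\Gamma}\mathbb E_\lambda\big[W(\xi^{j\to b};0,0)-W(\xi^{j\to a};0,0)\big].$$
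For good $\xi$, (4.9) shows that the bracket equals $D_g(\xi^{j\to a};0,0)+\tilde O(q_k(g))$. With $g'=(j,x_j,a)$, it also shows that
$$D_g(\xi^{j\to a};0,0)=D_g(\xi^{j\to*};\partial g',g')+\tilde O(q_k(g')).$$
Moreover $\xi^{j\to*}=\xi$ with probability $1-\tau_k\ge1-\theta$. So (4.11) gives
$$\mathbb E_\lambda D_g(\xi^{j\to a};0,0)-\psi(g)=\tilde O\big(\theta c_k(g)+\beta_k(g)+\beta_k(j,x_j)\big).$$
The left-hand side is also $\tilde O(c_k(g))$, so the last term may be replaced by $\min(c_k(g),\beta_k(j,x_j))$. Let $s_1,s_2$ be the tail and head of $e$. By (G1) and (4.5),
$$\mathbb E_\Gamma\sum_{g=(j,a,b)\in\Gamma}\min\big(c_k(g),\beta_k(j,x_j)\big)\le\langle[x],\varphi_{k,s_1}+\varphi_{k,s_2}\rangle\lesssim c_{k-1}(e).$$
Integrating in $\lambda$, we find
$$\mathbb E_1W(\xi;0,0)-\mathbb E_0W(\xi;0,0)=-\mathbb E_\Gamma\sum_{g\in\Gamma}\psi(g)+\tilde O(c_{k-1}(e)).\tag{4.14}$$

When we add (4.10), (4.13) and (4.14), the terms in $\psi$ cancel. Thus (4.8) is $\tilde O(c_{k-1}(e))$, which completes the induction. ∎

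### 4.6 End of the proof of Theorem 3.1

The variables $Z_k=u_k(\partial[x^k],x^k,y^k)$ form a martingale that ends at $f(\partial[x^K])$. With overwhelming probability all the states are good.

Let $k\ge1$, condition on a good state $(x,y)$ at stage $k-1$, and regard $Z_k$ as a function of the independent outcomes $\xi_j$. Put $c=c_k+q_k$. If the new state is good, Lemma 4.4 gives
$$|Z_k(\xi)-Z_k(\xi^{j\to*})|\lesssim Y_j:=\mathbf 1\{\xi_j\ne*\}\big(c(j,x_j)+c(j,\xi_j)\big).$$
We have $Y_j\lesssim1$. By (G1) and (4.4),
$$\sum_j\mathbb EY_j^2\lesssim\tau_k\big(\|c\|_2^2+1\big)\lesssim M^2\theta^{-2}.$$

Reveal the outcomes in order. The $j$-th increment of the Doob martingale of $Z_k$ is $A_j-\mathbb E[A_j\mid\xi_1,\dots,\xi_{j-1}]$, where
$$A_j=\mathbb E\big[Z_k(\xi)-Z_k(\xi^{j\to*})\mid\xi_1,\dots,\xi_j\big].$$
Split this conditional expectation according to whether the new state is good. The good part is $\tilde O(Y_j)$, and the other part is negligible in $L^1$. The Bernstein-Freedman inequality therefore gives $|Z_k-Z_{k-1}|\lesssim M/\theta$ with overwhelming probability.

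The same argument bounds $Z_0-\mathbb EZ_0$. There one replaces $*$ by a minimiser of $c(j,\cdot)$ and takes $Y_j=2c(j,x^0_j)$, so that $\sum_j\mathbb EY_j^2\lesssim M^2/\tau_1=M^2\theta^{-2}$.

Summing over the stages, with overwhelming probability
$$\big|f(\partial[x^K])-\mathbb Ef(\partial[x^K])\big|\lesssim\sigma\theta^{-3}=\sigma N^{3/K}.$$
Since $3/K<\delta$, dividing by $N$ gives property 2. ∎

## 5. Optimality

### 5.1 A game without accurate pure equilibria

The construction combines an antisymmetric interaction, reminiscent of the matching pennies games of [3], with the volume argument of Lovász, Spencer and Vesztergombi [15].

*Proof of the lower bound in Theorem 2.1.* Let $n$ be a power of $2$ with $2^{14}\le n\le N/4$, and let $r=r_n(X)$. Choose $Y=\{a_0,\dots,a_n\}$ with mutual distances at least $r$. Let $H$ be a Hadamard matrix of order $n/2$, and set
$$A=\begin{pmatrix}0&H\\-H^{T}&0\end{pmatrix},\qquad|\det A|=(n/2)^{n/2}.$$
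The set $\{z\in\mathbb R^n:|Az|_1\le n^{3/2}/8\}$ has volume
$$\frac{(n^{3/2}/4)^n}{n!\,(n/2)^{n/2}}\le\Big(\frac{e\sqrt2}4\Big)^n<1.$$
Its integer translates therefore cannot cover a unit cube. So there is $y\in[\frac N{4n},\frac N{4n}+1]^n$ such that
$$|A(m-y)|_1>n^{3/2}/8\qquad\text{for all }m\in\mathbb Z^n.\tag{5.1}$$
Set $y_0=N-\sum_{p\ge1}y_p\ge N/2$.

Let $\chi_p(a)=\min\big(1,(2-4d_X(a,a_p)/r)_+\big)$. These functions are $4/r$-Lipschitz, and at most one of them is nonzero at any point. Give every player the cost
$$F(a,\nu)=\frac12d_X(a,Y)+\frac r{32}\sum_{p,q=1}^nA_{pq}\,\chi_p(a)\Big(\int\chi_q\,d\nu-\frac{y_q}{N-1}\Big).$$
For each $p$, the sum over $q$ of $A_{pq}$ times the last bracket is at most $2$ in absolute value. Hence $F$ satisfies (2.1), and its second term is bounded by $r/16$.

Consider a profile with regret $\varepsilon\le r/16$. Since $a_0$ costs $0$, every player is within $r/4$ of some $a_p$. Let $m_p$ be the number of players near $a_p$, and put
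$$z_0=0,\qquad z_p=\sum_{q=1}^nA_{pq}(m_q-y_q),\qquad\lambda=\frac r{32(N-1)}.$$
A player near $a_p$ pays at least $\lambda z_p$, and would pay at most $\lambda(z_q+1)$ at $a_q$. Hence $G_p:=z_p-\min_qz_q$ satisfies $G_p\le\kappa:=1+\varepsilon/\lambda$ whenever $m_p>0$.

Since $A$ is antisymmetric and $\sum_{p=0}^n(m_p-y_p)=0$, we have
$$\sum_{p=0}^ny_pG_p=\sum_{p=0}^nm_pG_p\le N\kappa.$$
Thus $G_0\le2\kappa$ and $\sum_{p\ge1}G_p\le4n\kappa$. As $z_p=G_p-G_0$, it follows that $\sum_p|z_p|\le6n\kappa$. By (5.1), $\kappa>\sqrt n/48$, and so $\varepsilon/\lambda\ge\sqrt n/96$. Every profile therefore has regret at least
$$\frac{\sqrt n\,r_n(X)}{3072\,N}.$$

Finally, let $n'$ attain the maximum in $\sigma_N(X)$. If $n'\ge2^{16}$, take for $n$ the largest power of $2$ not exceeding $n'/4$. Otherwise take $n=2^{14}$, and use that $r_{2^{14}}(X)>0$ because $X$ is infinite. In both cases $\sqrt n\,r_n(X)\ge c(X)\,\sigma_N(X)$. ∎

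### 5.2 Comparison with Cournot-Nash equilibria

The proof of [5, Theorem 4.1] only uses that the regret tends to zero. Under the assumptions of that theorem, the profiles constructed here therefore accumulate at Cournot-Nash equilibria. Unlike exact pure equilibria, they exist for every large $N$.

In the other direction, following a given Cournot-Nash equilibrium need not achieve the optimal rate. Take $X=[0,1]^d$ with the sup metric, let $\nu_0$ be the uniform probability on $Y=[0,\frac12]^d$, and set
$$F(a,\nu)=-d_X(a,Y)\,\mathcal W_1(\nu,\nu_0).$$
This cost satisfies (2.1), and $\nu_0$ is a Cournot-Nash equilibrium because $F(\cdot,\nu_0)=0$. Any measure with at most $N$ atoms is at distance at least $c_dN^{-1/d}$ from $\nu_0$. Hence every profile supported in $Y$ has regret at least $\frac12c_dN^{-1/d}$. For $d\ge2$, this exceeds the bound of Theorem 2.1 by a factor $N^{1/2-o(1)}$.
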